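\documentclass[a4paper,aps,prl,onecolumn,10pt]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bbm,hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Conditional Decoupling of Adversarial Quantum Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Berta, Brand\~ao, Majenz, and Wilde [Physical Review Letters \textbf{121}, 040504 (2018)] proved that deconstructing, or conditionally erasing, many copies of a known state $\rho_{ABE}$ takes noise at the rate $I(A;B|E)$. We drop the assumption that the copies are independent, identical, and known. The systems are instead emitted by $n$ uses of a known finite-dimensional channel. An adversary chooses the joint input, possibly entangled with a reference that is added to $B$, and one protocol has to work for every input. We give single-letter formulas for both costs, which reduce to $I(A;B|E)$ when the input is trivial. In general the two costs differ from each other and from the largest conditional mutual information. For a qubit $A$, deconstruction can cost two bits per use although the conditional mutual information per use is arbitrarily small on every input. We also determine, at all but countably many noise rates, the limit of the optimal worst-case fidelity with a decoupled and undisturbed target. It can lie strictly between zero and one, so the strong converse can fail.
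\end{abstract}

\maketitle

\paragraph{Introduction.} Following Landauer~\cite{L61}, one can measure information by the effort it takes to destroy it. Groisman, Popescu, and Winter~\cite{GPW05} applied this idea to correlations. They found that Alice must inject $I(A;B)$ bits of noise per copy to turn $\rho_{AB}^{\otimes n}$ into a product state. Berta, Brand\~ao, Majenz, and Wilde~\cite{BBMW,BBMWlong} then gave Alice a second system $E$, whose correlations with Bob's system $B$ have to survive. She takes an ancilla $\theta_{A'}$ and applies
\begin{align}\label{eq:noise}
\Lambda(\cdot)=\frac1M\sum_{i=1}^M U^i_{A^nA'E^n}(\cdot)\big(U^i_{A^nA'E^n}\big)^\dagger .
\end{align}
Afterwards $A^nA'$ should be recoverable from $E^n$ (\emph{deconstruction}), or uncorrelated with $B^nE^n$ and maximally mixed on a subspace (\emph{conditional erasure}). Their main theorem identifies the two optimal rates $\frac1n\log M$ with the conditional quantum mutual information (CQMI),
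\begin{align}\label{eq:bbmw}
\mathcal D(A;B|E)_\rho=I(A;B|E)_\rho=\mathcal C(A;B|E)_\rho .
\end{align}

This theorem concerns the single state $\rho^{\otimes n}$. An erasure device should ideally work on whatever it is given, including states that vary from site to site, entangled states, and superpositions of macroscopically different ones. In this letter we extend~\eqref{eq:bbmw} to all the states that $n$ uses of a channel can emit. One might expect the cost to be the largest CQMI among them. This turns out to be false, and we find the correct formulas.

\paragraph{Conditional measures of correlations.} All systems are finite-dimensional and logarithms are binary. A \emph{source} is a channel $\cN_{X\to ABE}$, with Stinespring isometry $V:X\to ABER$. For an operator $\tau$ on $X$ we write $\tau_{AE},\tau_{AR},\dots$ for the marginals of $V\tau V^\dagger$, and entropies with subscript $\tau$ refer to these marginals. If $X'$ purifies the state $\tau$, then $I(A;BX'|E)=H(A|E)_\tau+H(A|R)_\tau$.

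The changes of input that are invisible on $AE$, and those invisible on $AR$, form the real vector spaces
\begin{align*}
\cK_E:=\{\Delta=\Delta^\dagger:\Delta_{AE}=0\},\qquad \cK_R:=\{\Delta=\Delta^\dagger:\Delta_{AR}=0\}
\end{align*}
of traceless operators on $X$. With $\tau,\tau'$ ranging over the states of $X$, define
\begin{align}
I(\cN)&:=\max\big\{H(A|E)_\tau+H(A|R)_{\tau}\big\},\nonumber\\
J(\cN)&:=\max\big\{H(A|E)_\tau+H(A|R)_{\tau'}\;:\;\tau-\tau'\in\cK_E+\cK_R\big\},\label{eq:J}\\
\bar J(\cN)&:=\max\big\{H(A|E)_\tau+H(A|R)_{\tau'}\big\}.\nonumber
\end{align}
Each is the maximum of a concave function over a compact convex set, and $0\le I\le J\le\bar J$. By strong subadditivity, no input to $\cN^{\otimes n}$ produces a CQMI above $nI(\cN)$.

Call an observable $g$ on $X$ \emph{common} if $g=V^\dagger g_{AE}V=V^\dagger g_{AR}V$ for some Hermitian $g_{AE}$ and $g_{AR}$. The common observables form the orthogonal complement of $\cK_E+\cK_R$. Using them as Lagrange multipliers in~\eqref{eq:J}, Sion's minimax theorem~\cite{Sion} gives
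\begin{align}\label{eq:dual}
J(\cN)=\inf_{g\ \mathrm{common}}\Big\{\max_\tau\big(H(A|E)_\tau-\Tr g\tau\big)+\max_{\tau}\big(H(A|R)_{\tau}+\Tr g\tau\big)\Big\}.
\end{align}

We use the fidelity $F(\xi,\zeta):=\|\sqrt\xi\sqrt\zeta\|_1^2$ and the fidelity of recovery $F(A;B|E)_\xi:=\sup_{\mathcal R}F(\xi_{ABE},\mathcal R_{E\to AE}(\xi_{BE}))$, where $\mathcal R$ ranges over channels~\cite{SW15}.

\paragraph{Deconstruction of adversarial sources.} Alice first fixes a \emph{protocol}, that is, an ancilla state $\theta_{A'}$ of any finite dimension and a channel~\eqref{eq:noise}. An adversary then chooses a pure state $\varphi_{X^nX'}$ and gives the reference $X'$ to Bob. Put
\begin{align*}
Z:=A^nA',\qquad \hat B:=B^nX',\qquad \rho:=\cN^{\otimes n}(\varphi),\qquad \omega_{Z\hat BE^n}:=\Lambda(\rho\otimes\theta).
\end{align*}
The protocol deconstructs the source with error $\varepsilon$ if the two conditions of Ref.~\cite{BBMW} hold for every $\varphi$:
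\begin{align}\label{eq:cond}
F(Z;\hat B|E^n)_\omega\ge1-\varepsilon\qquad\text{and}\qquad F(\omega_{\hat BE^n},\rho_{\hat BE^n})\ge1-\varepsilon .
\end{align}
The recovery channel may depend on $\varphi$, although our protocols do not need this freedom. The \emph{deconstruction cost} $\mathcal D(\cN)$ is the infimum of the rates $r$ for which there are protocols with $M\le2^{nr}$ and $\varepsilon\to0$ as $n\to\infty$.

\paragraph{Conditional erasure of adversarial sources.} For the second task the protocol also specifies a state $\pi_Z$ that is \emph{flat}, meaning maximally mixed on a subspace. The first condition in~\eqref{eq:cond} is replaced by
\begin{align}\label{eq:erase}
F(\omega,\pi_Z\otimes\omega_{\hat BE^n})\ge1-\varepsilon .
\end{align}
The resulting optimal rate is the \emph{conditional erasure cost} $\mathcal C(\cN)$.

\paragraph{Conditional decoupling.} To describe what happens below these costs, we merge the two requirements into one figure of merit,
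\begin{align*}
F_n(r):=\sup\ \min_\varphi F\big(\omega,\sigma_Z\otimes\rho_{\hat BE^n}\big).
\end{align*}
The supremum is over protocols with $M\le2^{nr}$ and over states $\sigma_Z$. Let $F_n^\pi(r)$ be the same quantity with $\sigma_Z$ flat. The metric $\sqrt{1-F}$ is monotone under channels, so passing between this criterion and the two separate ones with a product target changes the error by a factor of at most four. Hence
\begin{align}\label{eq:costs}
\mathcal D(\cN)\le\inf\{r:F_n(r)\to1\},\qquad \mathcal C(\cN)=\inf\{r:F^\pi_n(r)\to1\}.
\end{align}

The limits of $F_n$ and $F_n^\pi$ will be expressed through the open intervals
\begin{align*}
\mathcal W_r(\tau):=\big\{k\in\mathbb R:H(A|E)_\tau<k<r-H(A|R)_\tau\big\},
\end{align*}
which we call \emph{windows}. In the proofs, $nk$ is the amount by which the entropy of $Z$ exceeds that of $\theta$. For $r>I(\cN)$, let $\nu(r)$ be the largest number of pairwise disjoint windows. It is finite, because the windows lie in a bounded interval and have length at least $r-I(\cN)$. For $r\le I(\cN)$ some window is empty, and we set $\nu(r):=\infty$.

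An \emph{$r$-admissible pair} $(p,q)$ consists of continuous functions $p_k\ge0$ on the states of $AE$ and $q_k\ge0$ on the states of $AR$, indexed by a finite set $K\subset\mathbb R$, such that $\sum_kp_k\le1$, $\sum_kq_k\le1$, and
\begin{align}\label{eq:supp}
p_k(\xi)=0\ \text{ if }H(A|E)_\xi\ge k,\qquad q_k(\zeta)=0\ \text{ if }H(A|R)_\zeta\ge r-k .
\end{align}
Set
\begin{align*}
f(r):=\sup_{(p,q)\ r\text{-admissible}}\ \min_\tau\ \sum_{k\in K}\sqrt{p_k(\tau_{AE})\,q_k(\tau_{AR})}.
\end{align*}
Thus $f(r)$ measures how well two observers, one knowing $\tau_{AE}$ and the other $\tau_{AR}$, can agree on a probability distribution over the window. Both $f$ and $1/\nu$ are non-decreasing, and both involve only one use of the source.

\paragraph{Main result.} The first theorem gives the two costs.

\begin{theorem}\label{thm:cost}
For every finite-dimensional source $\cN_{X\to ABE}$,
\begin{align*}
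\mathcal D(\cN)=J(\cN)\qquad\text{and}\qquad\mathcal C(\cN)=\bar J(\cN).
\end{align*}
\end{theorem}

The second gives the trade-off between noise and fidelity.

\begin{theorem}\label{thm:curve}
For every finite-dimensional source,
\begin{align*}
\lim_{n\to\infty}F_n(r)=f(r)^2\qquad\text{and}\qquad\lim_{n\to\infty}F^\pi_n(r)=\frac1{\nu(r)} ,
\end{align*}
each at every $r>0$ where its right-hand side is continuous, and hence at all but countably many rates.
\end{theorem}

For one-dimensional $X$ we have $I=J=\bar J=I(A;B|E)_\rho$, and Theorem~\ref{thm:cost} is~\eqref{eq:bbmw}. More generally, \eqref{eq:J} shows that $J=I$ whenever one of $\cK_E,\cK_R$ contains the other. This happens if $E$ or $R$ is trivial. It also happens for an arbitrarily varying source $\cN(\tau)=\sum_x\bra x\tau\ket x\,\rho^x_{ABE}$, where $R$ holds a copy of $x$ and so $\cK_R\subseteq\cK_E$. In these cases the deconstruction cost is still the largest CQMI. In general, both inequalities in $I\le\mathcal D\le\mathcal C$ can have the largest conceivable gap, $2\log|A|$.

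\begin{cor}\label{cor:gap}
(a) Every source satisfies $\limsup_n(1-F_n(r))\le\pi^2I(\cN)^2/r^2$ for all $r>0$.

(b) There are sources $\cN_\eta$, $0\le\eta<1$, with a qubit $A$ and
\begin{align*}
I(\cN_\eta)=2\eta,\qquad \mathcal C(\cN_\eta)=2,\qquad \mathcal D(\cN_0)=0,\qquad \mathcal D(\cN_\eta)=2\ \text{ for }\eta>0 .
\end{align*}
For $\eta>0$ and $2\eta\le r<2$ they satisfy $\liminf_n(1-F_n(r))\ge I(\cN_\eta)^2/(4r^2)$.
\end{cor}

So the CQMI keeps an operational role for adversarial sources. It bounds the limiting error by an inverse-square law in the noise rate, and this law is optimal up to a constant.

\paragraph{Previous work.} For a known state, conditional erasure is equivalent to quantum state redistribution~\cite{BBMWlong,DY08}. Refinements in that setting include one-shot bounds and a strong converse~\cite{BCT16,AJW18}, and recently the strong converse exponent with non-signalling assistance and backward communication~\cite{GBT26}. These results treat one fixed state. State merging has been studied for compound and arbitrarily varying sources~\cite{BBJ13,BJ14,CW23}. There the uncertainty is classical and the sender keeps no conditioning system.

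Arbitrary entangled inputs are the subject of the quantum reverse Shannon theorem~\cite{BDHSW14,BCR11}, which corresponds to trivial $R$ or, after time reversal, trivial $E$. Bennett \emph{et al.}~\cite{BDHSW14} showed that maximally entangled states then incur an extra cost, the entanglement spread, which embezzling states~\cite{vDH03} remove. The gap between $J$ and $\bar J$ is of this kind, and our ancilla is an embezzling state. The gap between $I$ and $J$ is different: it needs both $E$ and $R$, and no ancilla removes it.

Also close is the thermodynamic work of Faist, Berta, and Brand\~ao~\cite{FBB21}, who reset a system in the presence of a quantum memory for all inputs at once. We use their universal conditional typical projectors. Faist~\cite{Faist26} made the work cost depend on the input, and observed that doing so dephases the process. Those papers count work rather than noise, but the same dephasing underlies our results. Theorem~\ref{thm:cost} says how far it can be avoided, and Theorem~\ref{thm:curve} says exactly how much fidelity is lost otherwise. The common observables in~\eqref{eq:dual} are a linear analogue of the common part of G\'acs and K\"orner~\cite{GK73}.

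\paragraph{Converse.} Both converse bounds start from a version of Uhlmann's theorem that holds for all inputs at once, due to Kretschmann, Schlingemann, and Werner~\cite{KSW08}. We write $\re O:=(O+O^\dagger)/2$.

\begin{lemma}\label{lem:ksw}
Let $V_1:X^n\to SS_1$ and $V_2:X^n\to SS_2$ be isometries. Suppose that for every $\varphi_{X^nX'}$ the marginals of $V_1\ket\varphi$ and $V_2\ket\varphi$ on $SX'$ have fidelity at least $c^2$, where $c\geq0$. Then some contraction $D:S_2\to S_1$ satisfies $\re\,(DV_2)^\dagger V_1\ge c\,\id$.
\end{lemma}

\begin{proof}
By Uhlmann's theorem the square root of the fidelity is $\max_{\|D\|\le1}\re\Tr[\varphi_{X^n}(DV_2)^\dagger V_1]$. The objective is real-bilinear in $\varphi_{X^n}$ and $D$, which range over compact convex sets. We may therefore exchange the minimum over $\varphi_{X^n}$ with the maximum over $D$.
\end{proof}

For a state $\tau$ on $X$, purify $\tau$ on a copy of $X$, apply $V$, and let $\ket{\psi_\tau}$ be the $n$th tensor power of the result. Given a protocol, purify the ancilla as $\ket\theta_{A'R'}$ and set
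\begin{align*}
\ket{a_\tau}:=\frac1{\sqrt M}\sum_{i=1}^M\ket i_Y\otimes U^i\ket{\psi_\tau}\ket\theta .
\end{align*}
This vector purifies $\omega$, with purifying system $R^nR'Y$.

\begin{prop}\label{prop:convD}
For every source, $\mathcal D(\cN)\ge J(\cN)$.
\end{prop}

\begin{proof}
Take a protocol with $M\le2^{nr}$ that satisfies~\eqref{eq:cond}. Write $\approx$ for equality up to $O(n\sqrt\varepsilon+1)$, with a constant that depends only on $r$ and the dimensions of the source. We use that the entropies $H(S|S')$ of two states at normalized trace distance $t$ differ by at most $2t\log|S|+2$, whatever the size of $S'$~\cite{Winter16}. Define
\begin{align*}
u(\tau)&:=H(ZE^n)_{a_\tau}-H(\theta)-nH(E)_\tau,\\
v(\tau)&:=H(R^nY|R')_{a_\tau}-nH(AR)_\tau .
\end{align*}
A mixture of unitaries does not decrease entropy, and entropy is subadditive. Hence
\begin{align}\label{eq:uv}
u(\tau)\ge nH(A|E)_\tau,\qquad v(\tau)\le nr-nH(A|R)_\tau .
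\end{align}
We need three further facts.

(i) \emph{$u(\tau)\approx v(\tau)$.} Since $a_\tau$ is pure and $H(R')_{a_\tau}=H(\theta)$, we have $u-v=H(\hat B|E^n)_\rho-H(\hat B|ZE^n)_\omega$. For any recovery channel $\mathcal R$, data processing gives
\begin{align*}
H(\hat B|ZE^n)_\omega\le H(\hat B|E^n)_\omega\le H(\hat B|ZE^n)_{\mathcal R(\omega_{\hat BE^n})} .
\end{align*}
Here $|\hat B|=(|B||X|)^n$. The first condition in~\eqref{eq:cond} thus gives $H(\hat B|ZE^n)_\omega\approx H(\hat B|E^n)_\omega$, and the second gives $H(\hat B|E^n)_\omega\approx H(\hat B|E^n)_\rho$.

(ii) \emph{If $\tau_{AE}=\tau'_{AE}$, then $u(\tau)=u(\tau')$.} Indeed $\omega_{ZE^n}=\Lambda(\tau_{AE}^{\otimes n}\otimes\theta)$.

(iii) \emph{If $\tau_{AR}=\tau'_{AR}$, then $v(\tau)\approx v(\tau')$.} Apply Lemma~\ref{lem:ksw} to the second condition in~\eqref{eq:cond}, with $S=B^nE^n$. It yields one contraction $D:A^nR^n\to ZR^nR'Y$ such that $\|\ket{a_\tau}-D\ket{\psi_\tau}\|^2\le2-2\sqrt{1-\varepsilon}\le2\varepsilon$ for all $\tau$. The vectors $\psi_\tau$ and $\psi_{\tau'}$ purify the same state of $A^nR^n$, so $\ket{\psi_{\tau'}}=U_0\ket{\psi_\tau}$ for a unitary $U_0$ on $\hat BE^n$. As $U_0$ commutes with $D$, we get $\|\ket{a_{\tau'}}-U_0\ket{a_\tau}\|\le2\sqrt{2\varepsilon}$. The marginals of $a_\tau$ and $a_{\tau'}$ on $R^nR'Y$ are therefore $O(\sqrt\varepsilon)$-close. The claim follows because $\log|R^nY|\le n(\log|R|+r)$. The size of the ancilla does not enter.

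Now let $\tau,\tau'$ be states of full rank with $\tau-\tau'=\Delta_1+\Delta_2$, where $\Delta_1\in\cK_E$ and $\Delta_2\in\cK_R$. Walk from $\tau'$ to $\tau$ in $2\ell$ steps, adding $\Delta_1/\ell$ and $\Delta_2/\ell$ alternately. For some $\ell$ independent of $n$, every point on the way is a state. Applying (i)--(iii) along this path and using~\eqref{eq:uv},
\begin{align*}
nH(A|E)_\tau\le u(\tau)\le v(\tau')+O\big(\ell(n\sqrt\varepsilon+1)\big)\le nr-nH(A|R)_{\tau'}+O\big(\ell(n\sqrt\varepsilon+1)\big).
\end{align*}
Every achievable rate thus satisfies $r\ge H(A|E)_\tau+H(A|R)_{\tau'}$. Mixing both states with the same small amount of $\id/|X|$ preserves the constraint in~\eqref{eq:J}, so continuity removes the rank assumption.
\end{proof}

From here on, given $\delta>0$, we use the cutoff $\chi(t):=\min\{1,\max\{0,t/\delta\}\}$.

\begin{prop}\label{prop:convF}
For every source, $r\ge0$, and $\delta>0$,
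\begin{align*}
\limsup_nF_n(r)\le f(r+4\delta)^2,\qquad\limsup_nF^\pi_n(r)\le1/\nu(r+4\delta).
\end{align*}
\end{prop}

\begin{proof}
Take a protocol with $M\le2^{nr}$, target $\sigma_Z$, and worst-case fidelity $c^2$. Purify the target as $\ket\sigma_{ZZ'}$ on fresh systems. Lemma~\ref{lem:ksw} with $S=ZB^nE^n$ and $V_2=V^{\otimes n}\otimes\ket\sigma$ gives a contraction $D:A^nR^nZ'\to R^nR'Y$ such that $\ket{b_\tau}:=D\ket{\psi_\tau}\ket\sigma$ satisfies $\re\langle b_\tau|a_\tau\rangle\ge c$ for all $\tau$.

For $m\in\mathbb Z$, let $\Theta_m$ and $\Xi_m$ be the spectral projectors of $\theta_{R'}$ and $\sigma_Z$ for the interval $(2^{-m-1},2^{-m}]$. They obey
\begin{align}\label{eq:rank}
\Tr\Theta_m\le2^{m+1}\Tr[\theta\,\Theta_m],\qquad\Tr\Xi_m\le2^{m+1}\Tr[\sigma\,\Xi_m].
\end{align}
The projectors $\Pi_j:=\sum_m\Theta_m\otimes\Xi_{m+j}$ are mutually orthogonal, and finitely many are nonzero. Since $a_\tau$ lies in the support of $\theta_{R'}$ and $b_\tau$ in that of $\sigma_Z$, we have $\langle b_\tau|a_\tau\rangle=\sum_j\bra{b_\tau}\Pi_j\ket{a_\tau}$. Put
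\begin{align*}
\tilde p_j:=\|\Pi_j\ket{a_\tau}\|^2,\qquad\tilde q_j:=\|\Pi_j\ket{b_\tau}\|^2 .
\end{align*}
The $\tilde p_j$ are the outcome probabilities of a fixed, possibly incomplete, measurement on $\tau_{AE}^{\otimes n}$. They therefore define continuous functions on all states of $AE$, with sum at most one. The same holds for the $\tilde q_j$ and $AR$.

We show that only the $j$ with $j/n$ near the window contribute. For $S\in\{E,AE,R,AR\}$, let $P_S$ project onto the eigenspaces of $\tau_S^{\otimes n}$ with eigenvalues between $2^{-n(H(S)_\tau\pm\delta/4)}$. By Chebyshev's inequality, $\|(\id-P_S)\ket{\psi_\tau}\|=o(1)$ uniformly in $\tau$. Let $a'$ be $a_\tau$ with $\psi_\tau$ replaced by $P_{AE}\psi_\tau$, and let $b'$ be $b_\tau$ with $\psi_\tau$ replaced by $P_{AR}\psi_\tau$. Now $D$ does not act on $E^n$, the $U^i$ do not act on $R^n$, and the $\Pi_j$ act on neither. So any sum $\Pi$ of distinct $\Pi_j$ satisfies
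\begin{align}\label{eq:cut}
|\bra{b_\tau}\Pi\ket{a_\tau}|\le\min\big\{\|\Pi P_E\ket{a'}\|,\ \|\Pi P_R\ket{b'}\|\big\}+o(1).
\end{align}
Because $\Lambda$ is unital, the marginal of $\Theta_m\ket{a'}$ on $ZE^n$ is at most $2^{-m-n(H(AE)_\tau-\delta/4)}\id$. Because $DD^\dagger\le\id$, the marginal of $\Xi_{m+j}\ket{b'}$ on $R^nR'Y$ is at most $2^{-m-j-n(H(AR)_\tau-\delta/4)}\id$. We trace these against $\Xi_{m+j}\otimes P_E$ and $\Theta_m\otimes P_R\otimes\id_Y$, respectively, and sum over $m$. With~\eqref{eq:rank} and $\Tr P_S\le2^{n(H(S)_\tau+\delta/4)}$, this gives
\begin{align*}
\|\Pi_jP_E\ket{a'}\|^2\le2^{1+j-n(H(A|E)_\tau-\delta/2)},\qquad
\|\Pi_jP_R\ket{b'}\|^2\le2^{1-j+n(r-H(A|R)_\tau+\delta/2)} .
\end{align*}
The first bound sums to at most $4\cdot2^{-n\delta/2}$ over $j/n\le H(A|E)_\tau-\delta$, and so does the second over $j/n\ge r-H(A|R)_\tau+\delta$. Relabel $j$ by $k:=j/n+2\delta$ and put $r':=r+4\delta$. By~\eqref{eq:cut} and the Cauchy--Schwarz inequality,
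\begin{align}\label{eq:window}
c\le\sum_{H(A|E)_\tau+\delta\,<\,k\,<\,r'-H(A|R)_\tau-\delta}\sqrt{\tilde p_k(\tau_{AE})\,\tilde q_k(\tau_{AR})}+o(1),
\end{align}
uniformly in $\tau$ and in the protocol.

The functions $p_k:=\chi(k-H(A|E))\,\tilde p_k$ and $q_k:=\chi(r'-k-H(A|R))\,\tilde q_k$ form an $r'$-admissible pair, and both cutoffs equal one on the range of the sum. Hence $c\le f(r')+o(1)$.

If $\sigma$ is flat, only one projector $\Xi_{m_0}$ is nonzero, and $\tilde p_j\le\Tr[\theta\,\Theta_{m_0-j}]$. These weights do not depend on $\tau$ and sum to one. Some window $\mathcal W_{r'}(\tau)$ therefore carries weight at most $1/\nu(r')$. For that $\tau$, the Cauchy--Schwarz inequality turns~\eqref{eq:window} into $c\le\nu(r')^{-1/2}+o(1)$.
\end{proof}

\paragraph{Achievability.} The bounds of Proposition~\ref{prop:convF} can be attained.

\begin{prop}\label{prop:ach}
For every source, $r>0$, and $\delta>0$,
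\begin{align*}
\liminf_nF_n(r+3\delta)\ge f(r)^2,\qquad\liminf_nF^\pi_n(r+5\delta)\ge1/\nu(r).
\end{align*}
\end{prop}

Alice will select a label $k$ by a weak measurement, and then run a code adapted to $k$. We first turn the functions $p_k$ and $q_k$ into operators.

For a system $S$, fix an informationally complete measurement $\{O_y\}$ and Hermitian operators $N_y$ with $\xi=\sum_y\Tr[O_y\xi]N_y$ for all $\xi$. Let $\mathsf P$ map a Hermitian operator to the nearest state in Hilbert--Schmidt norm. For a continuous real function $h$ on the states of $S$, define the permutation-invariant operator
\begin{align*}
[h]_n:=\sum_{y_1,\dots,y_n}(h\circ\mathsf P)\Big(\frac1n\sum_{i=1}^nN_{y_i}\Big)\,O_{y_1}\otimes\dots\otimes O_{y_n}.
\end{align*}
The map $h\mapsto[h]_n$ is positive and unital, so $[h]_n^2\le[h^2]_n$ by Kadison's inequality. The next lemma is a form of the mean-field calculus of Raggio and Werner~\cite{RW89}. We prove it by the de Finetti argument of Refs.~\cite{CKMR07,Chiribella10}.

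\begin{lemma}\label{lem:mf}
Let $S_1,S_2$ be subsystems of $S$, which may overlap. Let $h_k$ and $h'_k$ be finitely many continuous real functions on the states of $S_1$ and $S_2$, respectively. Let $\mathcal S$ be a closed set of states of $S$, and let $\Pi_n$ be permutation-invariant projectors on $S^n$ such that $\Tr[\Pi_n\xi^{\otimes n}]$ decays exponentially, uniformly on each compact set of states disjoint from $\mathcal S$. If $\sum_kh'_k(\xi_{S_2})h_k(\xi_{S_1})\ge c$ for all $\xi\in\mathcal S$, then
\begin{align*}
\Pi_n\Big(\re\sum_k[h'_k]_n[h_k]_n\Big)\Pi_n\ge(c-o(1))\,\Pi_n .
\end{align*}
\end{lemma}

\begin{proof}
It suffices to bound the expectation in permutation-invariant states supported on $\Pi_n$. Such a state has a purification $\ket\zeta$ in the symmetric subspace of $(SS')^n$, where $S'\cong S$. The dimension $d_n$ of this subspace is polynomial in $n$. With $d\phi$ the uniform measure on pure states of $SS'$, consider the probability measure $d\mu:=d_n|\langle\phi^{\otimes n}|\zeta\rangle|^2d\phi$. Its density is at most $d_n\Tr[\Pi_n\phi_S^{\otimes n}]$. So $\phi_S$ lies in any given open set containing $\mathcal S$ with probability $1-o(1)$. It remains to prove that, uniformly in $\zeta$,
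\begin{align}\label{eq:mf}
\bra\zeta[h']_n[h]_n\ket\zeta=\int h'(\phi_{S_2})\,h(\phi_{S_1})\,d\mu+o(1).
\end{align}

For fixed $j$ we have $\int\phi^{\otimes j}d\mu=(d_n/d_{n+j})\bra\zeta P_{\rm sym}\ket\zeta$, where $P_{\rm sym}$ is the average of all permutations of $n+j$ sites. All but a fraction $O(1/n)$ of these move the last $j$ sites into the first $n$. By the symmetry of $\ket\zeta$, each such permutation contributes the $j$-site marginal of $\zeta$. The other contributions are bounded, and $d_n/d_{n+j}\to1$. The $j$-site marginal of $\zeta$ is therefore $\int\phi^{\otimes j}d\mu+o(1)$.

The convex hull of the $N_y$ is compact and contains all states. By uniform approximation on it and linearity, we may replace $h\circ\mathsf P$ by a monomial $\xi\mapsto\prod_b\Tr[g_b\xi]$, and likewise for $h'$. Then $[h']_n[h]_n$ is an average of bounded operators over the assignments of a site to each factor. For all but a fraction $O(1/n)$ of the assignments the sites are distinct. Since $\sum_y\Tr[gN_y]O_y=g$, the operator is then the tensor product of the $g_b$ and $g'_b$ on those sites. So~\eqref{eq:mf} follows from the formula for the marginals.
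\end{proof}

Next we recall the universal conditional typical projectors of Ref.~\cite{FBB21}.

\begin{lemma}\label{lem:typ}
For each $k\in\mathbb R$ there are permutation-invariant projectors $T$ on $A^nE^n$ such that $\Tr_{A^n}T\le\poly(n)2^{nk}\id$, and such that $\Tr[(\id-T)\xi^{\otimes n}]$ decays exponentially, uniformly on compact subsets of $\{\xi:H(A|E)_\xi<k\}$.
\end{lemma}

\begin{proof}
Let $P_\lambda$ and $P_\mu$ be the Schur--Weyl projectors of $(AE)^n$ and $E^n$. We use three standard estimates~\cite{KW01,CM06}. First, $\Tr P_\lambda\le\poly(n)2^{nH(\lambda/n)}$. Second, the irreducible representation $\mu$ of the symmetric group has dimension at least $2^{nH(\mu/n)}/\poly(n)$. Third, $\Tr[P_\lambda\xi^{\otimes n}]\le\poly(n)2^{-nD(\lambda/n\|\mathrm{spec}\,\xi)}$, with $D(\cdot\|\cdot)$ the relative entropy, and likewise for $P_\mu$.

The projectors commute, because $P_\lambda$ is a linear combination of permutations. Let $T$ be the sum of $P_\lambda P_\mu$ over the polynomially many pairs with $H(\lambda/n)-H(\mu/n)\le k$. The positive operator $\Tr_{A^n}[P_\lambda P_\mu]$ is permutation invariant and supported on $P_\mu$. Its norm is thus at most its trace divided by the dimension of the representation $\mu$, which gives the first claim. The second follows from the third estimate and the uniform continuity of the entropy.
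\end{proof}

The code is a single random tensor that can be read as an approximate isometry in two ways. It is a version, valid in operator norm, of the time-symmetric approach to state redistribution of Refs.~\cite{YBW08,Opp08}. Below, $\ket\Phi$ is the standard maximally entangled unit vector.

\begin{lemma}\label{lem:code}
Let $T_{AE}$ and $T'_{AR}$ be projectors. Let $W\cong W'$, $\tilde W\cong\tilde W'$, and $Q$ have dimensions $w$, $z$, and $d$, with
\begin{align*}
\|\Tr_AT\|\le\beta\,\frac{zd}{w},\qquad\|\Tr_AT'\|\le\beta\,\frac{wd}{z}.
\end{align*}
Then there are contractions $\Gamma:AEW\to\tilde WQE$ and $\Gamma':AR\tilde W'\to W'QR$, depending on a seed that is uniform on a finite set, such that as operators on $AER$,
\begin{align*}
\Big\|\,\mathbb E\,\big(\Gamma'\ket\Phi_{\tilde W\tilde W'}\big)^\dagger\big(\Gamma\ket\Phi_{WW'}\big)-T'T\,\Big\|\le2\sqrt\beta .
\end{align*}
\end{lemma}

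\begin{proof}
Draw $\gamma_{aijl}$ independently and uniformly from the fourth roots of unity, and set
\begin{align*}
G:=\frac1{\sqrt{zd}}\sum\gamma_{aijl}\,\ket{j,l}_{\tilde WQ}\bra{a,i}_{AW},\qquad
G':=\frac1{\sqrt{wd}}\sum\gamma_{aijl}\,\ket{i,l}_{W'Q}\bra{a,j}_{A\tilde W'} .
\end{align*}
Then $G\ket\Phi_{WW'}$ and $G'\ket\Phi_{\tilde W\tilde W'}$ are the same map $G_0:A\to\tilde WW'Q$, and $\mathbb E\,G_0^\dagger G_0=\id_A$.

Write $x,y$ for basis labels of $AW$ and $o$ for those of $\tilde WQ$. We have $G^\dagger G-\id=(zd)^{-1}\sum_o\sum_{x\ne y}\bar\gamma_{xo}\gamma_{yo}\ket x\bra y$. In a product of two such terms, the expectation vanishes unless one is the adjoint of the other. Hence
\begin{align*}
\mathbb E\,(G^\dagger G-\id)\,T\,(G^\dagger G-\id)=\frac1{zd}\sum_{x\ne y}\ket x\bra x\otimes\bra y(T\otimes\id_W)\ket y\le\frac w{zd}\,\id\otimes\Tr_AT\le\beta\,\id .
\end{align*}
Let $\Gamma$ be the partial isometry in the polar decomposition $GT=\Gamma|GT|$. Then $\Gamma-GT=\Gamma(T-|GT|)$. Since $(1-t)^2\le(1-t^2)^2$ for $t\ge0$,
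\begin{align*}
\mathbb E\,(\Gamma-GT)^\dagger(\Gamma-GT)\le\mathbb E\,(T-TG^\dagger GT)^2\le\beta\,\id .
\end{align*}
Define $\Gamma'$ from $G'T'$ in the same way, so that it obeys the same bound. The difference in the statement is the expectation of
\begin{align*}
\big(\Gamma'\ket\Phi\big)^\dagger\big(\Gamma\ket\Phi-G_0T\big)+\big(\Gamma'\ket\Phi-G_0T'\big)^\dagger G_0T .
\end{align*}
By the Cauchy--Schwarz inequality, the expectation of each term has norm at most $\sqrt\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}]
We describe one construction and then specialize it twice. Let $p_k,q_k$, $k\in K$, be finitely many continuous functions with values in $[0,1]$ that satisfy~\eqref{eq:supp} and $\sum_kq_k\le1$.

\emph{Measurement.} Put $L_k:=[\sqrt{p_k}]_n$ on $A^nE^n$ and $L'_k:=[\sqrt{q_k}]_n$ on $A^nR^n$. Let $T_k$ be the projector of Lemma~\ref{lem:typ} for $AE$ and threshold $k$, and let $T'_k$ be the one for $AR$ and threshold $r-k$. Apply Lemma~\ref{lem:mf} with $\Pi_n=\id-T_k$, $\mathcal S=\{H(A|E)\ge k\}$, $h=-h'=\sqrt{p_k}$, and $c=0$, and do the same for $AR$. This gives
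\begin{align}\label{eq:LT}
\|(\id-T_k)L_k\|\to0,\qquad\|(\id-T'_k)L'_k\|\to0 .
\end{align}

\emph{Ancilla and code.} Let $W:=\bigoplus_{m=0}^{2n^2}W_m$ with $|W_m|=2^m$, and let $W',\tilde W,\tilde W'$ be copies of it. For probability vectors $(\theta_m)$ and $(\sigma_m)$, set
\begin{align*}
\ket\theta:=\sum_m\sqrt{\theta_m}\,\ket\Phi_{W_mW'_m}\otimes\ket\Phi_{CC'},\qquad
\ket\sigma:=\sum_m\sqrt{\sigma_m}\,\ket\Phi_{\tilde W_m\tilde W'_m}\otimes\ket\Phi_{CC'},
\end{align*}
where $C$ and $C'$ will hold the seeds. Put $c_k:=\lfloor n(k-r/2)\rfloor$ and $\log|Q|:=\lceil n(r/2+\delta)\rceil$. Let $\mathcal T$ be a set of pairs $(m,k)$ with $m,m+c_k\in\{0,\dots,2n^2\}$, such that
\begin{align}\label{eq:T}
\sum_{k:(m,k)\in\mathcal T}p_k\le1\qquad\text{for every }m .
\end{align}
For each pair, Lemma~\ref{lem:code} applies to $T_k,T'_k$ and the systems $W_m,\tilde W_{m+c_k},Q$, with $\beta=\poly(n)2^{-n\delta}$ independent of $m$. Call the resulting contractions $\Gamma_{m,k}$ and $\Gamma'_{m,k}$. Extend them by zero to the other summands, and let them read their seeds from $C$ and $C'$, respectively, as control registers. With a register $K$ for the label, define
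\begin{align*}
\mathrm{Enc}:=\sum_{(m,k)\in\mathcal T}\ket k_K\otimes\Gamma_{m,k}L_k,\qquad
\mathrm{Enc}':=\sum_{(m,k)\in\mathcal T}\ket k_K\otimes\Gamma'_{m,k}L'_k .
\end{align*}
In each sum, different terms have orthogonal ranges. Moreover $L_k^2\le[p_k]_n$ and $L_k'^2\le[q_k]_n$. So both maps are contractions, by~\eqref{eq:T} and $\sum_kq_k\le1$.

Consider the operator $\Omega:=\big(\mathrm{Enc}'\,V^{\otimes n}\ket\sigma\big)^\dagger\big(\mathrm{Enc}\,V^{\otimes n}\ket\theta\big)$ on $X^n$. Only equal pairs $(m,k)$ contribute to it, because the registers $W'$ and $K$ record them, and $\ket\Phi_{CC'}$ averages over the seeds. Put $w_k:=\sum_{m:(m,k)\in\mathcal T}\sqrt{\theta_m\sigma_{m+c_k}}\le1$. Lemma~\ref{lem:code} and~\eqref{eq:LT} give, in operator norm,
\begin{align*}
\Omega=\sum_kw_k\,(V^{\otimes n})^\dagger L'_kT'_kT_kL_kV^{\otimes n}+o(1)=\sum_kw_k\,(V^{\otimes n})^\dagger L'_kL_kV^{\otimes n}+o(1).
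\end{align*}
Suppose that all $w_k$ tend to a common limit $w$. Apply Lemma~\ref{lem:mf} with $S=ABER$, $\Pi_n=(VV^\dagger)^{\otimes n}$, and $\mathcal S=\{V\tau V^\dagger\}$. Its decay hypothesis holds because $\Tr[\Pi_n\xi^{\otimes n}]=(\Tr VV^\dagger\xi)^n$. We obtain
\begin{align}\label{eq:Omega}
\re\Omega\ge\Big(w\min_\tau\sum_k\sqrt{p_k(\tau_{AE})\,q_k(\tau_{AR})}-o(1)\Big)\id .
\end{align}

\emph{Protocol.} Complete $\mathrm{Enc}$ to an isometry by sending the missing amplitude into a new direct summand of $\tilde W$. Let $A'$ consist of $WC$, in the marginal state of $\ket\theta$, and of a pure padding system. Choose the padding so that $Z=A^nA'\cong Z_0\otimes QK$, with $Z_0$ containing the enlarged $\tilde WC$. The isometry then extends to a unitary on $ZE^n$. Alice applies this unitary, followed by a uniformly random Heisenberg--Weyl operator on $QK$. This is a channel~\eqref{eq:noise} with $M=|QK|^2\le2^{n(r+3\delta)}$ for large $n$. It leaves $QK$ maximally mixed and uncorrelated with the rest.

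The contraction $\mathrm{Enc}'$ acts only on the systems that purify $\sigma_{\tilde WC}\otimes\rho_{\hat BE^n}$, and $\sigma$ has no support on the new summand. By Uhlmann's theorem, every input therefore satisfies
\begin{align}\label{eq:final}
\sqrt{F\Big(\omega,\ \sigma_{\tilde WC}\otimes\frac{\id_{QK}}{|QK|}\otimes\rho_{\hat BE^n}\Big)}\ge\re\bra\varphi\Omega\ket\varphi .
\end{align}

\emph{General target.} Let $(p,q)$ be $r$-admissible. Take $(\theta_m)$ and $(\sigma_m)$ uniform, and let $\mathcal T$ contain all pairs in range. Then $w_k=1-|c_k|/(2n^2+1)\to1$. Equations~\eqref{eq:Omega} and~\eqref{eq:final}, optimized over $(p,q)$, prove the first claim.

\emph{Flat target.} We may assume $r>I(\cN)$. Put $k_0:=-\infty$. As long as some window has left endpoint at least $k_{i-1}$, let $k_i$ be the smallest right endpoint of such a window, which exists by compactness. The windows attaining these minima are disjoint, so the process stops with $k_1<\dots<k_s$ and $s\le\nu(r)$. For every $\tau$ there is then an index $i$ with $k_{i-1}\le H(A|E)_\tau<k_i$, and so
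\begin{align}\label{eq:pierce}
H(A|E)_\tau<k_i\le r-H(A|R)_\tau .
\end{align}
Let $\chi_i:=\chi(r+\delta-k_i-H(A|R))$ for $i\le s$, and $\chi_{s+1}:=0$. To the label $k=k_i+\delta$ assign
\begin{align*}
p_k:=\chi(k-H(A|E)),\qquad q_k:=\chi_i-\chi_{i+1}\ge0 .
\end{align*}
These functions satisfy $\sum_kq_k\le1$, and they satisfy~\eqref{eq:supp} with $r+2\delta$ in place of $r$. For $i$ as in~\eqref{eq:pierce}, the labels with index at least $i$ have $p_k=1$, and their $q_k$ sum to $\chi_i=1$. Hence $\sum_k\sqrt{p_kq_k}\ge1$ for every $\tau$.

Run the construction with $r+2\delta$. Concentrate $(\sigma_m)$ on $m=n^2$, so that the target is flat. Take $(\theta_m)$ uniform on the $s$ levels $n^2-c_k$, which are distinct for large $n$, and let $\mathcal T:=\{(n^2-c_k,k):k\in K\}$. Then~\eqref{eq:T} holds and $w_k=s^{-1/2}\ge\nu(r)^{-1/2}$. Equations~\eqref{eq:Omega} and~\eqref{eq:final} prove the second claim.
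\end{proof}

\paragraph{Discussion.} Theorem~\ref{thm:curve} follows from Propositions~\ref{prop:convF} and~\ref{prop:ach} on letting $\delta\to0$. What remains is to evaluate $f$ and $\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
If $r>\bar J$, all windows share a point and $\nu(r)=1$. If $r<\bar J$, either some window is empty, or the windows of the maximizers of $H(A|E)$ and of $H(A|R)$ are disjoint. In both cases $\nu(r)\ge2$. By~\eqref{eq:costs} and Propositions~\ref{prop:convF} and~\ref{prop:ach}, $\mathcal C=\bar J$.

Now let $r>J$. The identity is a common observable, so by~\eqref{eq:dual} there are a common $g$ and $\delta>0$ with
\begin{align*}
H(A|E)_\tau+2\delta\le\Tr g\tau\le r-H(A|R)_\tau-2\delta\qquad\text{for all }\tau .
\end{align*}
Let $k$ run over a long enough finite piece of $\delta\mathbb Z$, and let $t_k(x):=\max\{0,1-|x-k|/\delta\}$. The functions
\begin{align*}
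p_k(\xi):=t_k(\Tr g_{AE}\xi)\,\chi(k-H(A|E)_\xi),\qquad q_k(\zeta):=t_k(\Tr g_{AR}\zeta)\,\chi(r-k-H(A|R)_\zeta)
\end{align*}
are $r$-admissible, and $p_k(\tau_{AE})=q_k(\tau_{AR})=t_k(\Tr g\tau)$. These values sum to one, so $f(r)=1$. Proposition~\ref{prop:ach} and~\eqref{eq:costs} give $\mathcal D\le J$, and Proposition~\ref{prop:convD} gives equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Write $x:=H(A|E)_\tau$ and $y:=-H(A|R)_\tau$, so that $0\le x-y\le I$.

(a) The bound is trivial unless $r>2I$. For $k\in\frac r2\mathbb Z$, let $\alpha_k(t):=\sin(\pi(k-t)/r)$ if $t<k<t+r$, and $\alpha_k(t):=0$ otherwise. Then $t\mapsto\alpha(t)$ is a continuous, piecewise smooth curve of unit vectors with speed $\pi/r$. The functions $p_k:=\alpha_k(H(A|E))^2$ and $q_k:=\alpha_k(-H(A|R))^2$, of which finitely many are nonzero, are $r$-admissible. The angle between $\alpha(x)$ and $\alpha(y)$ is at most $\pi I/r$, so $f(r)\ge\cos(\pi I/r)$. Now apply Proposition~\ref{prop:ach}.

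(b) Let $E$, $R$, and $B_0$ each be a qubit extended by a flag state $\ket\perp$. For $S\in\{E,R,B_0\}$, let $\ket{\Phi_S}$ be the state in which $A$ is maximally entangled with $S$ and the other two systems are flagged. With $B=B_0B_1$ and $|X|=4$, define
\begin{align*}
V\ket i:=\sum_S\sqrt{P(S|i)}\;\ket{\Phi_S}\otimes\ket{i,S}_{B_1} .
\end{align*}
The four distributions $P(\cdot|i)$ on $(E,R,B_0)$ are $(1,0,0)$, $(0,1,0)$, $(1-\eta,0,\eta)$, and $(0,1-\eta,\eta)$.

Let $e$ and $e'$ be the probabilities of $S=E$ and $S=R$ under $\tau$. Then $\tau_{AE}=e\,\Phi+(1-e)\frac{\id}{2}\otimes\ket\perp\bra\perp$, and similarly for $\tau_{AR}$ with $e'$. Hence $x=1-2e$ and $y=2e'-1$. The attainable pairs are exactly the $x,y\in[-1,1]$ with $0\le x-y\le2\eta$. This gives $I=2\eta$ and $\bar J=2$. Within the traceless operators, $\cK_E$ and $\cK_R$ are the kernels of the linear functionals $e$ and $e'$. For $\eta=0$ they coincide, so $J=I=0$. For $\eta>0$ they are distinct hyperplanes and span all traceless operators, so $J=\bar J=2$.

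Finally let $\eta>0$, $I\le r<2$, and $\ell:=\lceil r/I\rceil$. Put $y_j:=-1+jr/\ell$ for $0\le j\le\ell$. Take an $r$-admissible pair with value $c>0$. In this example $\tau_{AE}$ is determined by $x$ and $\tau_{AR}$ by $y$. Let $\alpha(x)$ and $\alpha'(y)$ be the vectors $(\sqrt{p_k})_k$ and $(\sqrt{q_k})_k$, rescaled to unit length. Neighbours in the sequence
\begin{align*}
\alpha'(y_0),\ \alpha(y_1),\ \alpha'(y_1),\ \alpha(y_2),\ \dots,\ \alpha'(y_{\ell-1}),\ \alpha(y_\ell)
\end{align*}
come from an attainable pair $(x,y)$, so their inner product is at least $c$. By~\eqref{eq:supp}, the first vector is supported on $k<y_0+r=y_\ell$ and the last on $k>y_\ell$, so these two are orthogonal. The triangle inequality for angles gives $(2\ell-1)\arccos c\ge\pi/2$. Since $2\ell-1\le3r/I$, we get $1-f(r)^2\ge\sin^2(\pi I/6r)\ge I^2/(4r^2)$. Proposition~\ref{prop:convF} with $\delta\to0$ completes the proof.
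\end{proof}

The proofs explain why the three quantities differ. The entropy that Alice leaves in $Z$ must lie in the window of the actual input. A flat target forces one amount for all inputs, which costs $\bar J$. An embezzling ancilla lets the amount vary, but Alice has to read it from $AE$. She can do so without disturbing $\hat BE^n$ only if it could also have been read from $AR$. This restricts her to common observables, which costs $J$.

If some error is tolerated, she can instead estimate $H(A|E)$ coarsely. By Corollary~\ref{cor:gap}(a), for any fixed $\varepsilon>0$ every rate above $2\pi I(\cN)/\sqrt\varepsilon$ meets the conditions~\eqref{eq:cond} for large $n$. For $\cN_\eta$ with small $\eta>0$ this is far below the deconstruction cost. Conditional erasure has no strong converse either. The windows of $\cN_0$ are $(x,x+r)$ with $x\in[-1,1]$, so $F_n^\pi(r)\to1/\lceil2/r\rceil$ whenever $2/r$ is not an integer.

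\paragraph{Conclusion.} We have determined the deconstruction and conditional erasure costs of every finite-dimensional adversarial source, and the limiting decoupling fidelity at all but countably many noise rates. The theorem of Berta, Brand\~ao, Majenz, and Wilde is the case of a trivial input.

Some questions remain open. Theorem~\ref{thm:curve} concerns a single fidelity with a product target, and we have not found the exact trade-off when the two errors in~\eqref{eq:cond} are fixed separately at nonzero values. We have also made no attempt to keep the ancilla small. Finally, $\mathcal D(\cN_\eta)$ jumps at $\eta=0$, and it would be interesting to see how this jump emerges at finite $n$.

\end{document}
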